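\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{corollary}{{\sc Corollary}}
\newtheorem{lemma}{{\sc Lemma}}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\begin{center}
{\Large\bf The Minimax Sample Size for Identifying Ultra-high-dimensional Additive Partially Linear Models with Independent or Markov Covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent\textit{Abstract:} Identifying an additive partially linear model (APLM) means labeling every covariate as irrelevant, linear or nonlinear. We determine how many observations this takes when at most $s\le p^{1-\kappa}$ of $p$ covariates are relevant, at most $t\ge1$ of them are nonlinear, and all signals have size at least $\rho\ge1/p$. The components lie in a Sobolev ball of order $d$. The covariates are binary or continuous, and at least half are continuous. They are either independent with unknown densities or a Markov chain with known law, and their densities are bounded above and below. Put $L=\ln(p/s)$ and $V(n)=1+t(t/n)^{2d}$. Up to a constant factor, the minimax sample size is the smallest $n$ with
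\[
(n-s)\ln\{1+s\rho^2/V(n)\}\ge 2sL\qquad\text{and}\qquad n\rho^{2+1/(2d)}\ge V(n)\sqrt L .
\]
For a fixed small $\rho$ and $s\to\infty$ we also find the exact constant, and the transition is all-or-nothing. The threshold is then $s+2sL/\ln s$ as long as $t\le s^{2d/(2d+1)}$. It rises to $sL/(d\ln L)$ when $t=s\ge L^{2d}$. These thresholds are attained by an exhaustive search. A triple-penalized convex program followed by spline-backfitted tests attains the optimal order whenever that order is at least $sL$. Both procedures use the parameters of the model class and allow heteroscedastic errors.

\vspace{6pt}\noindent\textit{Key words and phrases:} All-or-nothing transition, minimax lower bound, sample complexity, semiparametric regression, structure identification, variable selection.
\end{quotation}

\section{Introduction}

The additive partially linear model (APLM) spends nonparametric flexibility only on the covariates that need it. This economy is attractive in genomic studies, where a few hundred subjects are measured on thousands of markers and transcripts. To benefit from it, one must first learn which covariates matter and which of those act nonlinearly.

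Let the data be $n$ independent copies of $(Y,Z,X)$, where $Z$ has $p_1$ binary entries, $X$ has $p_2$ continuous entries, and
\begin{equation}\label{model}
Y=\mu+\sum_{k=1}^{p_1}\alpha_kZ_k+\sum_{\ell=1}^{p_2}\phi_\ell(X_\ell)+\varepsilon .
\end{equation}
Of the $p=p_1+p_2$ covariates, at most $s$ are relevant and at most $t$ are nonlinear. Nonzero components and nonzero departures from linearity have size at least $\rho$, and each $\phi_\ell$ has $d$ derivatives.

Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) separated linear from nonlinear components in fixed dimension. Lian, Liang and Ruppert (2015) did so in high dimension. Li, Wang and Nettleton (2018) proposed SMILE, a triple penalization followed by spline backfitting, for the ultra-high-dimensional model (\ref{model}). Their consistency theory keeps $s$ fixed and $\rho$ bounded away from zero. In their maize study, however, SMILE selects 181 covariates, two of them nonlinear, from 368 lines. This raises two questions. Can a model with $s$ comparable to $n$ be identified at all? And how much does it help that almost all of the model is linear?

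The existing optimality theory does not answer these questions. For selection in sparse additive regression, Ravikumar et al.\ (2009), Huang, Horowitz and Wei (2010) and Wahl (2014) give sufficient conditions. Comminges and Dalalyan (2012) give tight conditions without additivity. Ingster and Stepanova (2014) and Butucea and Stepanova (2017) obtain sharp selection boundaries for additive signals in white noise. In that model each component is observed separately, so components cannot obscure one another. Jirak, Meister and Rohde (2026) justify a white noise approximation to additive regression, but only for a moderately growing number of components.

More is known for linear regression with Gaussian design. The order of the sample size was determined by Wainwright (2009a), Wang, Wainwright and Ramchandran (2010) and Rahnama Rad (2011), among others. For zero-one coefficients, Gamarnik and Zadik (2022) and Reeves, Xu and Zadik (2019) found an all-or-nothing transition at $2s\ln(p/s)/\ln(1+s/\sigma^2)$, where $\sigma^2$ is the error variance.

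We answer both questions under Assumptions (A1)--(A5) below. These require Sobolev components, $s\le p^{1-\kappa}$, and covariates that are independent or form a Markov chain with known law. The answer is governed by the effective noise level
\[
V(n)=1+t(t/n)^{2d}.
\]
The reason is that $n$ observations determine at most about $n/t$ coefficients of each nonlinear component. The remaining parts have total variance $t(t/n)^{2d}$, and we show that no method can keep them from acting as noise. With $L=\ln(p/s)$, the results are as follows.

\begin{enumerate}
\item[(i)] Theorem \ref{thm:order} gives the minimax sample size up to a constant factor for all $(p,s,t,\rho)$ allowed by (A5). For weak signals it contains the term $t(\sqrt L\,\rho^{-2-1/(2d)})^{1/(2d+1)}$, which occurs neither in white noise nor in linear regression.
\item[(ii)] Theorem \ref{thm:sharp} and Corollary \ref{cor:fixed} give the exact threshold when $\rho$ is a small constant and $s\to\infty$. It is
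\[
s+\frac{2sL}{\ln\min\{s,\ (s/t)^{2d+1}L^{2d}\}} .
\]
Slightly above it, every label can be recovered. Slightly below it, under a suitable prior, any selection of $s$ covariates contains a vanishing fraction of relevant ones. For polynomial $p$, a nearly linear model therefore needs $O(s)$ observations, while a fully nonlinear one needs $sL/(d\ln L)$.
\item[(iii)] Theorem \ref{thm:convex} shows that a convex procedure in the spirit of SMILE has the optimal order whenever that order is at least $sL$. It never loses more than a factor of order $\ln(1+s)$.
\end{enumerate}

Several of our tools are borrowed. Estimation over nets goes back to Le Cam (1973), and the small-ball method is due to Mendelson (2015). A pilot fit followed by coordinatewise tests on fresh data is used for linear models by Ndaoud and Tsybakov (2020). Our tests combine the pseudo-responses of Wang and Yang (2007), the quadratic statistics described in Ingster and Suslina (2003), and the conditional resampling of Cand\`es et al.\ (2018). The lower bounds use the planting argument of Achlioptas and Coja-Oghlan (2008) and distances between rows of a random matrix, as in Tao and Vu (2010). That unlearnable frequencies act as noise is familiar for kernel methods (Ghorbani et al., 2021).

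Section \ref{sec:method} states the assumptions and defines the procedures. Section \ref{sec:main} contains the main theorems, and Section \ref{sec:examples} works out special cases. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Model Setup}

Code $Z_k\in\{-1,1\}$ and $X_\ell\in[0,1]$, and write $W=(W_1,\ldots,W_p)$ for all the covariates. Let $\|\cdot\|_2$ be the $L_2$ norm under the uniform law on $\{-1,1\}$ or $[0,1]$. The intercept $\mu\in\mathbb R$ is arbitrary, so we may take $\int\phi_\ell=0$. Write
\[
\phi_\ell=\beta_\ell e+g_\ell,\qquad e(x)=\sqrt{12}\,(x-1/2),\qquad \int g_\ell=\int g_\ell e=0 .
\]
Then (\ref{model}) reads $Y=\mu+f(W)+\varepsilon$, where $f(w)=\sum_jf_j(w_j)$. We put $\|f\|^2=\sum_j\|f_j\|_2^2$.

Covariate $j$ is \emph{irrelevant} if $f_j=0$. It is \emph{nonlinear} if it is an $X_\ell$ with $g_\ell\ne0$, and \emph{linear} otherwise. The \emph{structure} of $f$ is the list of these $p$ labels, and $\cS=\{j:f_j\neq0\}$ is the active set. Fix an integer $d\ge1$ and constants $B\ge2$ and $\kappa\in(0,1)$.

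\begin{enumerate}
\item[(A1)] (\textit{Sparsity}) At most $s$ of the $f_j$ and at most $t$ of the $g_\ell$ are nonzero. Each nonzero $f_j$ and each nonzero $g_\ell$ has norm at least $\rho$.
\item[(A2)] (\textit{Smoothness}) $|\alpha_k|\le B$ and $\|\phi_\ell\|_2+\|\phi_\ell^{(d)}\|_2\le B$, with derivatives in the weak sense.
\item[(A3)] (\textit{Errors}) $\E(\varepsilon\mid W)=0$ and $\E\{\exp(|\varepsilon|/B)\mid W\}\le2$.
\item[(A4)] (\textit{Covariates}) In some order, the covariates form a Markov chain with law $Q$. Its initial and transition densities with respect to the uniform laws lie in $[1/B,B]$.
\item[(A5)] (\textit{Dimensions}) $p\to\infty$, $p_1\le p_2$, $1\le t\le s\le p^{1-\kappa}$ and $1/p\le\rho\le\rho_0$, where $\rho_0\in(0,1]$ is a small constant depending on $B$ and $d$.
\end{enumerate}

Assumption (A3) allows heteroscedasticity and includes standard normal errors. Assumption (A4) includes independent covariates and requires no smoothness of the densities. The quantities $n,s,t,\rho$ and $Q$ may all vary with $p$.

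Let $\Theta$ be the set of $f$ satisfying (A1) and (A2). For a given $Q$, the minimax risk of identification is
\[
\cR_n=\inf\ \sup\ \Pr(\text{at least one of the $p$ labels is wrong}).
\]
The infimum is over all procedures based on $n$ observations. The supremum is over $\mu$, $f\in\Theta$ and error laws satisfying (A3).

\subsection{Pilot Estimation}\label{sec:pilot}

Fix $\eta\in(0,1/8]$. The pilot uses the first $m=\lceil(1-\eta)n\rceil$ observations. For a function $u$ of one observation, with values $u_1,\ldots,u_m$ on this subsample, define the seminorm $|u|_c=\min_{a}\{\sum_{i\le m}(u_i-a)^2\}^{1/2}$.

For $K\ge1$, let $\cP_K$ be the space of piecewise polynomials of degree at most $d$ on $K$ equal subintervals, with integral zero. Let $\cP_0$ be the span of $e$. The constants $C_\eta$, $C_*$, $C_N$ and $\epsilon$ below are specified in the proofs.

\textit{Net estimator.} Put $v=C_\eta V(n)^{1/2}$. Let $\mathcal N$ be a maximal subset of $\Theta$ whose elements are at least $v$ apart in $\|\cdot\|$. This set is finite. The net estimator minimizes $|Y-f'|_c$ over $f'\in\mathcal N$.

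\textit{Triple-penalized estimator.} Put $K=\lceil\min\{\epsilon n/t,\ t^{1/(2d)}\}\rceil$, and let $B_0$ be a bound for $\|\phi\|_\infty$ under (A2). Consider additive $f'$ with $|\alpha_k'|\le B$ and $\phi_\ell'=\beta_\ell'e+g_\ell'\in\cP_K$. On each subinterval, rescaled to $[0,1]$, require the coefficients of $\phi'_\ell$ in the orthonormal Legendre basis to lie in $[-B_0,B_0]$. Among such $f'$, minimize
\begin{equation}\label{convex}
\pen(f')=\frac1{\sqrt s}\sum_k|\alpha_k'|+\frac1{\sqrt s}\sum_\ell|\beta_\ell'|+\frac1{\sqrt t}\sum_\ell\|g_\ell'\|_2
\quad\text{subject to}\quad |Y-f'|_c\le C_*\sqrt{mV(n)} .
\end{equation}
Return zero if no $f'$ is feasible. This is a second-order cone program with $O(pt)$ variables. Neither pilot uses $Q$.

\subsection{Spline-backfitted Tests}\label{sec:tests}

Given a pilot $\widehat f$, we label each covariate using the remaining observations. For a continuous covariate, let $\bB$ be the orthonormal basis of constant splines on $N=\lceil C_N\rho^{-1/d}\rceil$ equal subintervals. For a binary covariate, let $\bB(z)=z$. Put $c_0=1/(2B^3)$. Let $b$ range over the multiples of $c_0\rho/(4B)$ in $[-B,B]$, except that only $b=0$ is used for a binary covariate. Define
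\[
R=Y-\sum_{l\ne j}\widehat f_l(W_l)-b\,e(W_j),\qquad U=(R-R')\{\bB(W_j)-\bB(\widetilde W_j)\}.
\]
Here $R'$ is the same pseudo-response computed from a second observation. The variable $\widetilde W_j$ is a fresh draw from the law of $W_j$ given the other covariates $W_{-j}$. This draw is the only use of $Q$. If the covariates are independent, we take $\widetilde W_j$ from a third observation, and $Q$ need not be known.

Form two disjoint sets of $m_2=\lfloor(n-m)/6\rfloor$ triples of observations. Average $U$ over each set to get $\bar U_1$ and $\bar U_2$, and let $T_j(b)=\bar U_1^\top\bar U_2$. Call $T_j(b)$ \emph{small} if it is below $c_0^2\rho^2/4$. Covariate $j$ is labeled irrelevant if $T_j(0)$ is small. It is labeled nonlinear if it is continuous and no $T_j(b)$ is small. All other covariates are labeled linear.

\section{The Minimax Sample Size}\label{sec:main}

Define $n_1>s$ and $n_2>0$ by
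\begin{equation}\label{n12}
(n_1-s)\ln\Big\{1+\frac{s\rho^2}{V(n_1)}\Big\}=2sL,\qquad
\frac{n_2}{V(n_2)}=\sqrt L\,\rho^{-2-1/(2d)} .
\end{equation}
Both left-hand sides increase continuously from $0$ to $\infty$, so the solutions are unique. Let $\Lambda=s\rho^2/V(n_1)$ be the effective signal-to-noise ratio.

The first equation balances information. About $s$ observations are spent on the unknown slopes, each further one carries $\frac12\ln(1+\Lambda)$ nats, and naming the active set takes $sL$ nats. The second equation is the boundary for finding one oscillating component among $p$ in noise of variance $V(n)$.

\begin{theorem}\label{thm:order}
Suppose that (A1)--(A5) hold. There are constants $0<c<C<\infty$, depending only on $(B,d,\kappa)$, such that the following hold for every $Q$ satisfying (A4).
\begin{enumerate}
\item[\rm(i)] If $n\ge C(n_1+n_2)$, then $\cR_n\to0$.
\item[\rm(ii)] If $n\le c(n_1+n_2)$, then $\liminf\cR_n\ge1/2$.
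\end{enumerate}
\end{theorem}

The next theorem gives the exact constant when $\Lambda\to\infty$, which is equivalent to $n_1=o(sL)$.

\begin{theorem}\label{thm:sharp}
Suppose that (A1)--(A5) hold and $\Lambda\to\infty$. Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[\rm(i)] If $n\ge(1+\delta)n_1$, the net estimator with $\eta=\delta/8$ mislabels $o(s)$ covariates with probability tending to one, uniformly over the model. If also $n_2=o(n_1)$, then $\cR_n\to0$.
\item[\rm(ii)] If $n\le(1-\delta)n_1$, then $\cR_n\to1$. Moreover, with standard normal errors there is a prior on $(\mu,f)\in\mathbb R\times\Theta$, having $|\cS|=s$, under which every estimator $\widehat\cS$ with $|\widehat\cS|\le s$ satisfies $\E|\widehat\cS\cap\cS|=o(s)$.
\end{enumerate}
\end{theorem}

In both theorems, exact identification is achieved by the net estimator followed by the tests of Section \ref{sec:tests}. The exhaustive search can be avoided at the cost of one more term.

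\begin{theorem}\label{thm:convex}
Suppose that (A1)--(A5) hold. There is a constant $C=C(B,d,\kappa)$ such that, if $n\ge C(n_1+n_2+sL)$, the estimator (\ref{convex}) with $\eta=1/8$ followed by the tests of Section \ref{sec:tests} finds all labels with probability tending to one, uniformly over the model.
\end{theorem}

Since $\Lambda\le s$, (\ref{n12}) gives $sL\le\frac12n_1\ln(1+s)$. This bounds the price of the convex procedure.

\section{Examples}\label{sec:examples}

\subsection{Signals of Fixed Size}

If $s$ and $\rho$ are both fixed, Theorems \ref{thm:order} and \ref{thm:convex} show that order $\ln p$ observations are necessary and that they suffice for the convex procedure. If $s$ grows, the threshold is explicit.

\begin{corollary}\label{cor:fixed}
Suppose that (A1)--(A5) hold, $\rho$ is fixed and $s\to\infty$. Put
\[
n^*=s+2sL/\ln\Lambda_0,\qquad \Lambda_0=\min\{s,\ (s/t)^{2d+1}L^{2d}\}.
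\]
Then $\Lambda\to\infty$, $n_2=o(n_1)$ and $n_1/n^*\to1$. Hence, for each fixed $\delta\in(0,1)$, $\cR_n\to0$ if $n\ge(1+\delta)n^*$, and $\cR_n\to1$ if $n\le(1-\delta)n^*$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{The threshold of Corollary \ref{cor:fixed}, up to a factor $1+o(1)$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Nonlinear components & Further condition & Threshold\\
\midrule
$t\le s^{2d/(2d+1)}$ & none & $s+2sL/\ln s$\\
$t\asymp s^{a}$, \ $2d/(2d+1)<a<1$ & $\ln L=o(\ln s)$ & $s+2sL/\{(2d+1)(1-a)\ln s\}$\\
$t\asymp s$ & $L^{2d}\le s$ & $sL/(d\ln L)$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} lists three regimes. For instance, let $d=2$ and $p=s^2$. The threshold is $3s$ for all $t\le s^{4/5}$, it is $5s$ for $t\asymp s^{9/10}$, and it is $s\ln s/(2\ln\ln s)$ for $t=s$. In every row $sL/n^*\to\infty$. Identification thus becomes possible while the usual minimax rate of estimation (Raskutti, Wainwright and Yu, 2012), which contains the term $sL/n$, still diverges.

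\subsection{Weak Signals}

With $\omega=\sqrt L\,\rho^{-2-1/(2d)}$, the second equation in (\ref{n12}) gives
\[
n_2\asymp\omega+t\,\omega^{1/(2d+1)} .
\]
The first term is the white noise boundary of Ingster and Stepanova (2014). The second is caused by the other nonlinear components.

Theorem \ref{thm:order} can also be solved for $\rho$. If $n/(sL)$ exceeds a large constant, the smallest identifiable signal satisfies
\[
\rho^2\asymp\frac{V(n)L}{n}+\Big\{\frac{V(n)\sqrt L}{n}\Big\}^{4d/(4d+1)},
\]
provided that this value is in the range allowed by (A5). So the white noise rate is correct exactly when $t=O(n^{2d/(2d+1)})$. For $t=s\ge n^{2d/(2d+1)}$ the rate becomes $\rho\asymp(s/n)^d(sL/n)^{d/(4d+1)}$. When $sL=o(n)$, this is smaller than $(s/n)^d$, the approximation error of a spline fit with $n/s$ coefficients per component.

\section{Discussion}\label{sec:disc}

Under (A1)--(A5), the results measure what partial linearity is worth for model identification. Once one nonlinear component is allowed, further ones change the minimax sample size only through $V(n)$. They cost nothing up to about $n^{2d/(2d+1)}$ of them. Beyond that number they raise the noise level for every covariate, including the linear ones.

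Several restrictions should be kept in mind. The procedures use $(s,t,\rho,d,B,\kappa)$, and adaptation is not studied. For dependent covariates the final tests need the conditional laws, although the first claim of Theorem \ref{thm:sharp}(i) does not. Exact constants for identification are obtained only when $\Lambda\to\infty$ and $n_2=o(n_1)$. We use three labels and do not ask whether a nonlinear component also has a linear part, since that depends on how the decomposition is normalized. The results are asymptotic and give no verdict on a particular data set.

Finally, we know of no fast procedure for $n=o(sL)$. In linear regression with Gaussian design, the Lasso needs order $s\ln p$ observations (Wainwright, 2009b), and Gamarnik and Zadik (2022) give evidence of an algorithmic barrier at that order.

\appendix
\section{Technical Details}
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}

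\subsection{Conventions and basic facts}

Constants $c$ and $C$ may change from line to line. They depend only on $(B,d,\kappa)$ and, in Sections \ref{app:pilot} and \ref{app:tests}, on $\eta$. Statements are for all large $p$. For vectors, $\|\cdot\|$ is the Euclidean norm. We use standard concentration and maximal inequalities as given in Boucheron, Lugosi and Massart (2013). Lemmas \ref{lem:design} and \ref{lem:dist} are proved in Section \ref{app:tech} and depend only on this subsection.

By (A5), $\kappa\ln p\le L\le\ln p$. From (\ref{n12}),
\begin{equation}\label{n1facts}
\gamma:=\frac{n_1}{sL}=\frac1L+\frac2{\ln(1+\Lambda)},\qquad
\frac{n_1}{V(n_1)}=\frac1{\rho^2}\Big\{\Lambda+\frac{2L\Lambda}{\ln(1+\Lambda)}\Big\}\ge\frac{2L}{\rho^2}.
\end{equation}
In particular $n_1\to\infty$. Multiplying $n$ by $a\ge1$ multiplies $n/V(n)$ by a factor in $[a,a^{2d+1}]$. Since $V(n)\le2s$ for $n\ge s$, we also have $n_1+n_2\le p^5$.

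We use three classical facts about Sobolev functions. Under (A2), $\|\phi\|_\infty\le B_0$. The $L_2$ projection of $\phi$ on $\cP_K$ has error at most $C(K+1)^{-d}$ for every $K\ge0$. Finally,
\begin{equation}\label{interp}
\|\psi'\|_2\le C\big(\|\psi\|_2+\|\psi\|_2^{1-1/d}\|\psi^{(d)}\|_2^{1/d}\big).
\end{equation}

Under (A4) the marginal densities lie in $[1/B,B]$. By Bayes' formula, the density of $W_j$ given $W_{-j}$ lies in $[B^{-3},B^3]$. Hence, whenever $\psi$ has mean zero under the uniform law,
\begin{equation}\label{condvar}
\Var\{\psi(W_j)\mid W_{-j}\}\ge B^{-3}\|\psi\|_2^2 .
\end{equation}

\subsection{Properties of the pilot estimators}\label{app:pilot}

Let $h$ be a fixed additive function whose components are bounded by a constant. Lemma \ref{lem:design}(i) and (A3) bound the fourth moments of $h(W)-\E h(W)$ and $\varepsilon$. By Chebyshev's inequality, with probability at least $1-2/m$,
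\begin{equation}\label{cheb}
|h|_c+|\varepsilon|_c\le C\sqrt m\,(1+\|h\|).
\end{equation}

\begin{lemma}\label{lem:net}
Let $0<\delta\le1$, $\eta=\delta/8$ and $n\ge(1+\delta)n_1$. The net estimator satisfies $\|\widehat f-f\|^2\le CV(n)$ with probability tending to one, uniformly over the model.
\end{lemma}

\begin{proof}
By maximality, some $f_0\in\mathcal N$ has $\|f-f_0\|\le v$. By the definition of $\widehat f$ and (\ref{cheb}), with probability tending to one,
\begin{equation}\label{fit}
|\widehat f-f|_c\le|f-f_0|_c+2|\varepsilon|_c\le\sqrt m\,v',\qquad\text{where } v'=Cv\ge1 .
\end{equation}
We show that no distant element of $\mathcal N$ fits this well.

\textit{One competitor.} Let $h=f'-f\neq0$ with $f'\in\mathcal N$. We have
\[
\int_{\mathbb R}\prod_{i\le m}\exp\Big[-\frac{\{h(W_{(i)})-a\}^2}{2v'^2}\Big]da=v'\sqrt{2\pi/m}\,\exp\Big(-\frac{|h|_c^2}{2v'^2}\Big),
\]
where $W_{(i)}$ is the $i$th covariate vector. Take expectations, bound $m-1$ factors by Lemma \ref{lem:design}(iii), and integrate the last factor over $a$. The result is at most $v'\sqrt{2\pi}(Cv'/\|h\|)^{m-1}$. Markov's inequality gives
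\begin{equation}\label{one}
\Pr(|h|_c\le\sqrt m\,v')\le C^m(v/\|h\|)^{m-1}.
\end{equation}

\textit{Number of structures.} Let $x\ge1$ and consider $f'\in\mathcal N$ with $\|f'-f\|\le xv$. By (A1), at most $u=\min(s,x^2v^2/\rho^2)$ active covariates of $f'$ lie outside $\cS$. The number of possible structures is therefore at most
\[
4^s\sum_{i\le u}\binom pi\le4^s(p/s)^u(1+s/p)^p\le\exp(uL+3s).
\]
By concavity, $\min(1,y/\Lambda)\le\ln(1+y)/\ln(1+\Lambda)$ for $y\ge0$. Since $V(n)\le V(n_1)$, (\ref{n12}) yields
\[
uL\le sL\min(1,C_\eta^2x^2/\Lambda)\le\tfrac12(n_1-s)\ln(1+C_\eta^2x^2).
\]
So there are at most $C^nx^{n_1-s}$ structures.

\textit{Competitors with a given structure.} Project the nonlinear components on $\cP_K$ with $K=\lfloor\eta n/\{(d+1)t\}\rfloor$. The images lie in a linear space of dimension at most $s+\eta n$. Each $f'$ moves by at most $C\sqrt t\,(K+1)^{-d}$. Choose $C_\eta\ge1$ so that this is at most $v/4$. The images are then $v/2$ apart and lie in a ball of radius $xv$. Comparing volumes, there are at most $(5x)^{s+\eta n}$ of them.

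\textit{Union bound.} By (\ref{one}), the probability that some $f'\in\mathcal N$ with $xv/2<\|f'-f\|\le xv$ has $|f'-f|_c\le\sqrt m\,v'$ is at most $C^nx^{n_1+\eta n-m+1}$. Since $n-n_1\ge\delta n/2=4\eta n$, the exponent of $x$ is at most $-\eta n$. Sum over $x=2^i$, $i\ge i_0$, where the constant $i_0$ satisfies $C2^{-i_0\eta}\le1/2$. The sum tends to zero. Together with (\ref{fit}), this gives $\|\widehat f-f\|\le2^{i_0}v$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $\eta=1/8$. There are constants $\epsilon$, $C_*$ and $C$ such that, if $n\ge CsL$, the estimator (\ref{convex}) satisfies $\|\widehat f-f\|^2\le CV(n)$ with probability tending to one, uniformly over the model.
\end{lemma}

\begin{proof}
Obtain $f_0$ from $f$ by projecting each $\phi_\ell$ on $\cP_K$. Then $\|f-f_0\|^2\le CtK^{-2d}\le C\epsilon^{-2d}V(n)$, and $f_0$ obeys the coefficient constraints. By (\ref{cheb}), $f_0$ is feasible with probability tending to one if $C_*=C_*(\epsilon)$ is large. On this event put $h=\widehat f-f_0$, so that
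\begin{equation}\label{tube}
|h|_c\le2C_*\sqrt{mV(n)} .
\end{equation}
The function $f_0$ has at most $s$ nonzero slopes and at most $t$ nonzero nonlinear parts. Because $\pen(\widehat f)\le\pen(f_0)$, the triangle inequality shows that these coordinates carry at least half of $\pen(h)$. By the Cauchy--Schwarz inequality, $\pen(h)\le3\|h\|$. Also, the components of $h$ are bounded by a constant $b_0$ that does not depend on $\epsilon$.

By Lemma \ref{lem:design}(ii), there is a constant $r_0$ such that $\sup_a\Pr(|h'(W)-a|\le1)\le1/2$ whenever $\|h'\|=r_0$ and the components of $h'$ are bounded by $b_0$. Let $\mathcal H$ consist of those $h'$ that, in addition, have their continuous components in $\cP_K$ and satisfy $\pen(h')\le3r_0$. Put $m'=\lfloor m/2\rfloor$ and $\nabla_ih'=h'(W_{(2i)})-h'(W_{(2i-1)})$. Define
\[
F(h')=\frac1{m'}\sum_{i\le m'}\min(1,|\nabla_ih'|).
\]
Then $\E F(h')\ge1/2$ on $\mathcal H$, and $|h'|_c^2\ge\frac12\sum_i(\nabla_ih')^2\ge\frac12m'F(h')^2$.

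Let $\sigma_i$ be independent random signs. By symmetrization and contraction,
\[
\E\sup_{\mathcal H}(\E F-F)\le6r_0\,\E\sup_{\pen(h')\le1}\frac1{m'}\sum_i\sigma_i\nabla_ih' .
\]
The last supremum is attained at a single linear term of norm $\sqrt s$ or a single nonlinear term of norm $\sqrt t$. The linear terms contribute at most $C\sqrt{sL/n}$, by Hoeffding's maximal inequality.

A unit vector of $\cP_K$ is bounded by $C\sqrt K$, and the unit sphere has a $1/2$-net of size at most $5^{(d+1)K}$. By Bernstein's maximal inequality, the nonlinear terms contribute at most
\[
C\sqrt t\,\big\{\sqrt{(K+L)/n}+\sqrt K(K+L)/n\big\}.
\]
Now $K\le t$ and $t(K+L)\le\epsilon n+2sL$. So $\E\sup_{\mathcal H}(\E F-F)\le1/8$ when $\epsilon$ and $sL/n$ are small enough. The bounded differences inequality then gives $\inf_{\mathcal H}F\ge1/4$ with probability at least $1-\exp(-cn)$.

On this event, either $\|h\|\le r_0$, or $r_0h/\|h\|\in\mathcal H$ and hence $|h|_c\ge c\sqrt m\,\|h\|$. In both cases (\ref{tube}) gives $\|h\|^2\le CV(n)$.
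\end{proof}

\subsection{Properties of the tests and proofs of the upper bounds}\label{app:tests}

\begin{lemma}\label{lem:test}
Condition on a pilot whose components are bounded by $A$ and which satisfies $\|\widehat f-f\|^2\le AV(n)$, where $A$ is a constant. If
\[
G_n:=\frac{n\rho^2}{V(n)\{L+\sqrt L\,\rho^{-1/(2d)}\}}
\]
exceeds a large constant depending on $(A,\eta,B,d,\kappa)$, the tests of Section \ref{sec:tests} give all labels correctly with probability at least $1-C/p$.
\end{lemma}

\begin{proof}
Fix $j$ and $b$, and write $V=V(n)$ and $\psi=f_j-be$. Then $R=\mu+\psi(W_j)+h(W_{-j})+\varepsilon$ with $\|h\|^2\le AV$. Since $\bB(W_j)-\bB(\widetilde W_j)$ has mean zero given $W_{-j}$,
\[
\theta:=\E U=\E\,\Cov\{\psi(W_j),\bB(W_j)\mid W_{-j}\}.
\]

\textit{The mean.} By the Cauchy--Schwarz inequality, $\|\theta\|\le B\|\psi\|_2$. We claim that $\|\psi\|_2\ge\rho$ implies $\|\theta\|\ge c_0\rho$. For a binary covariate this follows from (\ref{condvar}).

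For a continuous covariate, let $a^\top\bB$ be the $L_2$ projection of $\psi$ on the constant splines. By Poincar\'e's inequality and (\ref{interp}),
\[
\|\psi-a^\top\bB\|_2\le\|\psi'\|_2/N\le C\rho^{-1/d}\|\psi\|_2/N\le\|\psi\|_2/(2B^4)
\]
for a suitable $C_N=C_N(B,d)$. Hence $a^\top\theta\ge B^{-3}\|\psi\|_2^2-B\|\psi\|_2\|\psi-a^\top\bB\|_2\ge c_0\|\psi\|_2^2$. The claim follows because $\|a\|\le\|\psi\|_2$.

\textit{The fluctuation.} Let $a$ be a unit vector. The variable $a^\top\{\bB(W_j)-\bB(\widetilde W_j)\}$ is bounded by $2\sqrt N$, and its second moment given $W_{-j}$ is at most $2B^3$. With Lemma \ref{lem:design}(i) and (A3), this gives
\[
\E|a^\top U|^k\le k!\,(C\sqrt V)^kN^{(k-2)/2},\qquad k\ge2 .
\]
Put $\xi_i=\bar U_i-\theta$. By Bernstein's inequality, with probability at least $1-2\exp(-x)$,
\[
|a^\top\xi_i|\le C\sqrt{Vx/m_2}\,\big(1+\sqrt{Nx/m_2}\big).
\]
We use only $x\le C(N+L)$. The last factor is then bounded, because $N\le C/\rho$ and $G_n\ge1$ imply $N(N+L)\le CL/\rho^2\le Cm_2$.

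Apply this bound to both $\xi_i$ in the direction of $\theta$. Apply it to $\xi_1$ on a $1/2$-net of the unit sphere, which gives $\|\xi_1\|\le C\sqrt{V(N+L)/n}$. Conditionally on $\xi_1$, apply it to $\xi_2$ in the direction of $\xi_1$. With probability at least $1-Cp^{-3}$ we obtain
\[
\big|T_j(b)-\|\theta\|^2\big|\le C\|\theta\|\sqrt{VL/n}+CV\sqrt{(N+L)L}/n\le\frac{c_0\rho\|\theta\|}4+\frac{c_0^2\rho^2}{16},
\]
where the last step holds for large $G_n$. There are at most $Cp/\rho\le Cp^2$ pairs $(j,b)$, so this holds for all of them with probability at least $1-C/p$.

\textit{The labels.} On this event $T_j(b)$ is small if $\|\psi\|_2\le c_0\rho/(4B)$, and it is not small if $\|\psi\|_2\ge\rho$. So $T_j(0)$ is small exactly when $f_j=0$. For a continuous linear component, $T_j(b)$ is small at the grid point nearest to its slope. For a nonlinear component, $\|\phi_\ell-be\|_2\ge\|g_\ell\|_2\ge\rho$ for every $b$.
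\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:order}(i), \ref{thm:sharp}(i) and \ref{thm:convex}]
Both pilots have bounded components. If $n\ge C(n_1+n_2)$ with $C\ge2$, then (\ref{n12}) and (\ref{n1facts}) give $G_n\ge C/2$. Theorem \ref{thm:order}(i) follows from Lemma \ref{lem:net} with $\delta=1$ and Lemma \ref{lem:test}. Theorem \ref{thm:convex} follows from Lemmas \ref{lem:convex} and \ref{lem:test}.

For Theorem \ref{thm:sharp}(i), note that two elements of $\Theta$ which label a covariate differently are at least $\rho$ apart in that component. By Lemma \ref{lem:net}, the net estimator mislabels at most $CV(n)/\rho^2\le Cs/\Lambda=o(s)$ covariates. If $n_2=o(n_1)$, then (\ref{n12}) and (\ref{n1facts}) give
\[
G_n^{-1}\le\frac{\ln(1+\Lambda)}{2\Lambda}+\frac{n_2}{n_1}\to0,
\]
and Lemma \ref{lem:test} applies.
\end{proof}

\subsection{Proofs of the lower bounds}

Throughout this subsection the errors are standard normal and independent of $W$, and $n\le p^5$.

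\textit{Reduction to independent covariates.} Along the chain, retain every $\lceil8B\ln p\rceil$th continuous covariate. This leaves $p'\ge cp/\ln p$ covariates. Our priors make only these relevant. The others can then be simulated from the retained ones without knowing $f$, so they may be discarded.

Each transition contracts total variation by the factor $1-1/B$. Hence the law of the retained $n\times p'$ design $\bX$ is within $np\cdot p^{-8}=o(1)$ of the product of its marginals. We may therefore assume that its columns are independent, with densities in $[1/B,B]$.

The intercept is always chosen so that $\E(Y\mid f)=0$. This amounts to centering each basis function under the design. Let $\chi_l(x)=\sqrt2\cos(2\pi lx)$. The functions $1,e,\chi_1,\chi_2,\ldots$ are orthonormal in $L_2[0,1]$. So for each covariate, any finite subset of $e,\chi_1,\chi_2,\ldots$ has a covariance matrix with eigenvalues in $[1/B,B]$. For $\zeta\in\mathbb R^K$ define
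\begin{equation}\label{rough}
g_\zeta=\rho\chi_1+\tau\sum_{l=1}^{K}\zeta_l\chi_{l+1},\qquad\tau=\tau_0K^{-d-1/2}.
\end{equation}
Then $\|g_\zeta\|_2\ge\rho$. If $\rho_0$ and $\tau_0$ are small constants, $\beta e+g_\zeta$ and $\beta e$ satisfy (A2) whenever $|\beta|\le2\rho$ and $\|\zeta\|\le2\sqrt K$.

\begin{lemma}\label{lem:nothing}
There is a prior on $\mathbb R\times\Theta$, having $|\cS|=s$, with the following property. For $0<\delta<1$ and $0<\lambda\le\delta/4$ there is a constant $\gamma_0(\lambda)\in(0,1]$ such that, if $\gamma\le\gamma_0(\lambda)$ and $n\le(1-\delta)n_1$, every $\widehat\cS$ with $|\widehat\cS|\le s$ satisfies $\E|\widehat\cS\cap\cS|\le\{\sqrt{2\lambda}+o(1)\}s$.
\end{lemma}

\begin{proof}
\textit{The prior.} Form $s$ disjoint groups of $M=\lfloor p'/s\rfloor$ covariates, so that $\ln M=\{1-o(1)\}L$. Draw $J_a$ uniformly from group $a$. Give covariate $J_a$ a slope uniform on $[\rho,2\rho]$. If $a\le t$, also give it the nonlinear part (\ref{rough}), with $K=\lceil2n_1/t\rceil$ and $\zeta$ uniform on $[0,1]^K$. All draws are independent.

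Put $w=s\rho^2$ and $J=(J_1,\ldots,J_s)$. Write $q(y\mid\bX,J)$ and $q(y\mid\bX)$ for the conditional densities of the response vector $\bY$. Since $\gamma\le1$, we have $\Lambda\ge1$ and hence $\E\|\bY\|^2\le Cnw$.

\textit{Step 1: the density given $J$ is flat.} Given $(\bX,J)$, the vector $\bY$ is a constant plus $\mathbf A\mathbf z+\boldsymbol\varepsilon$. Here $\mathbf z$ is uniform on $[0,1]^{s+tK}$, and the rows of $\mathbf A$ hold the centered values of $\rho e$ and $\tau\chi_{l+1}$ at the selected covariates. The density of $\mathbf z$ is at most $C^{s+tK}$ times the standard normal density, and $s+tK\le4n_1$. Therefore
\[
\sup_yq(y\mid\bX,J)\le C^{n_1}\det(\mathbf I+\mathbf A\mathbf A^\top)^{-1/2}=C^{n_1}\prod_{i\le n}D_i^{-1/2},
\]
where $D_i$ is the variance of coordinate $i$ of $N(0,\mathbf I+\mathbf A\mathbf A^\top)$ given the earlier coordinates.

Put $v_i=\rho^2(s-i+1)$ for $i\le s$ and $v_i=V(n_1)$ for $i>s$. Apply Lemma \ref{lem:dist} to the $s$ linear coordinates when $i\le s$, and to the $tK$ cosine coordinates when $i>s$. Since $\tau^2(tK-n)\ge ct(t/n_1)^{2d}$, it gives $\E(v_i/D_i)\le C$ in both cases. Also, by (\ref{n12}) and $(n-s)_+\le(1-\delta)(n_1-s)$,
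\[
\sum_{i\le n}\ln(w/v_i)\le\ln(s^s/s!)+(n-s)_+\ln\Lambda\le s+2(1-\delta)sL .
\]
Using $\ln x\le x$, we obtain
\[
\ln\Big\{w^{n/2}\sup_yq(y\mid\bX,J)\Big\}\le(1-\delta)sL+Cn_1+\tfrac12\sum_{i\le n}v_i/D_i .
\]
Call a selection \emph{flat} for $\bX$ if the left-hand side is at most $(1-\delta/2)sL$. By Markov's inequality, $J$ is flat except with probability $C\gamma/\lambda$.

\textit{Step 2: the marginal density is not small.} Let $q_0$ be the $N(0,w\mathbf I)$ density. Integrating over $y$ shows that $q(\bY\mid\bX)\le\exp(-\lambda sL/4)q_0(\bY)$ has probability at most $\exp(-\lambda sL/4)$. The variable $-\ln\{w^{n/2}q_0(\bY)\}$ is positive and has mean at most $Cn$. Hence, except with probability $C\gamma/\lambda+o(1)$,
\begin{equation}\label{denom}
w^{n/2}q(\bY\mid\bX)\ge\exp(-\lambda sL/2).
\end{equation}

\textit{Step 3: overlapping selections have little weight.} Let $H(J,I)=\#\{a:J_a=I_a\}$. The fraction of selections $I$ with $H(J,I)\ge u$ is at most $2^sM^{-u}\le\exp\{-uL+o(sL)\}$. Define
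\[
\Xi=M^{-s}\sum_{I\ \mathrm{flat},\ H(J,I)\ge\lambda s}w^{n/2}q(\bY\mid\bX,I).
\]
By flatness, the terms with $H(J,I)>(1-\lambda)s$ contribute at most
\[
\exp\{-(1-\lambda)sL+(1-\delta/2)sL+o(sL)\}\le\exp\{-\lambda sL+o(sL)\}.
\]

For the other terms, drop the flatness condition. Condition on $J$, on $\bY$ and on the columns selected by $J$. At least $\lambda s$ columns of $I$ are independent of these variables. For each value of the coefficients, the components in those columns have total squared norm at least $\lambda w$. Average the normal likelihood over those columns, applying Lemma \ref{lem:design}(iii) to each observation. This bounds the conditional mean of $w^{n/2}q(\bY\mid\bX,I)$ by $(C/\lambda)^{n/2}$. Since $n\le\gamma sL$, for small enough $\gamma_0(\lambda)$ we get
\[
\E\,\Xi\le\exp\{-3\lambda sL/4+o(sL)\}.
\]

\textit{Step 4: conclusion.} Draw $J'$ from the posterior of $J$, independently of $J$ given the data. The pair $(\bX,J')$ has the same law as $(\bX,J)$, so $J'$ is flat except with probability $C\gamma/\lambda$. Given $(\bX,\bY,J)$, the probability that $J'$ is flat and $H(J,J')\ge\lambda s$ equals $\Xi/\{w^{n/2}q(\bY\mid\bX)\}$. By (\ref{denom}) and Step 3,
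\[
\Pr\{H(J,J')\ge\lambda s\}\le C\gamma/\lambda+o(1)\le\lambda+o(1),
\]
after decreasing $\gamma_0(\lambda)$ if necessary.

Let $P_j$ be the posterior probability that $j\in\cS$. Then $\E\sum_jP_j^2=\E H(J,J')\le\{2\lambda+o(1)\}s$. Finally,
\[
\E|\widehat\cS\cap\cS|=\E\sum_{j\in\widehat\cS}P_j\le\Big(s\,\E\sum_jP_j^2\Big)^{1/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(ii)]
By (\ref{n1facts}), $\gamma\to0$. So Lemma \ref{lem:nothing} applies with arbitrarily small $\lambda$, which gives $\E|\widehat\cS\cap\cS|=o(s)$. An estimate with more than $s$ elements is wrong and may be replaced by the empty set. After this change, $\Pr(\widehat\cS=\cS)\le\E|\widehat\cS\cap\cS|/s\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}(ii)]
Put $\bar n=\max(n_1,n_2)$ and $\gamma_0=\gamma_0(1/8)$. Suppose that $n\le c_*\bar n$, where $c_*\le1/2$ will be chosen small. Passing to subsequences, it suffices to treat three cases.

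\textit{Case I: $\bar n=n_1$ and $\gamma\le\gamma_0$.} Lemma \ref{lem:nothing} with $\delta=1/2$ and $\lambda=1/8$ bounds the probability of success by $1/2+o(1)$.

\textit{Case II: $\bar n=n_1$ and $\gamma>\gamma_0$.} By (\ref{n1facts}), $\Lambda\le C$. Hence $\bar n/V(\bar n)\le CL/\rho^2$. Also $\bar n\ge\gamma_0tL$.

\textit{Case III: $n_2>n_1$.} Then $n_2/V(n_2)>2L/\rho^2$ by (\ref{n1facts}), so $\rho^{-1/d}>L$. Moreover $(n_2/t)^{2d+1}\ge n_2/V(n_2)\ge L^{2d+1}$, so again $\bar n\ge\gamma_0tL$.

In Cases II and III we hide one weak component behind $t-1$ known nonlinear covariates. Give the first $t-1$ covariates the components (\ref{rough}), with independent standard normal vectors $\zeta$ and
\[
K=\lceil4\bar n/t+4\ln p\rceil\le C\bar n/t .
\]
They all satisfy (A2) except with probability $t\exp(-K/2)=o(1)$. Given the design, their sum plus the error is a Gaussian vector with covariance $\boldsymbol\Sigma\succeq\mathbf I$.

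Let $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. Then $1/\Omega_{ii}$ is the variance of coordinate $i$ given all the others. If $t\ge2$, then $(t-1)K-n\ge tK/4$, and Lemma \ref{lem:dist} gives $\E\,\Omega_{ii}\le C/V(\bar n)$. If $t=1$, the same bound holds because $V(\bar n)\le2$. So, with probability at least $0.9$,
\begin{equation}\label{trace}
\tr\,\boldsymbol\Omega\le Cc_*\bar n/V(\bar n).
\end{equation}
Condition on values of the first $t-1$ columns for which (\ref{trace}) holds. Draw $J$ uniformly from the other $p'-t+1$ covariates and give it a weak component. Let $\mathrm{KL}$ be the Kullback--Leibler divergence of the law of the data given $J$ from their law without the weak component.

In Case II take $\phi_J=\rho e$. By (\ref{trace}), $\mathrm{KL}\le\frac12B\rho^2\tr\,\boldsymbol\Omega\le Cc_*L$.

In Case III take $\phi_J=2\rho k^{-1/2}\sum_{l\le k}\zeta_l\chi_l$, with standard normal $\zeta_l$ and $k=\lfloor c\rho^{-1/d}\rfloor\to\infty$. With probability tending to one, $\rho\le\|\phi_J\|_2\le4\rho$, and then (A2) holds if $c$ is small. Let $\boldsymbol\Phi$ be the $n\times k$ matrix of centered cosines of column $J$, and put $\mathbf G=4\rho^2k^{-1}\boldsymbol\Phi^\top\boldsymbol\Omega\boldsymbol\Phi$. Then
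\[
\mathrm{KL}=\tfrac12\E\{\tr\,\mathbf G-\ln\det(\mathbf I+\mathbf G)\}\le\tfrac14\E\|\mathbf G\|_F^2 .
\]
The rows $\Phi_i$ are independent and centered, with $\|\Phi_i\|^2\le8k$ and covariance at most $B\mathbf I$. In the expansion
\[
\E\|\boldsymbol\Phi^\top\boldsymbol\Omega\boldsymbol\Phi\|_F^2=\sum_{i,j,i',j'}\Omega_{ij}\Omega_{i'j'}\,\E(\Phi_i^\top\Phi_{i'}\,\Phi_j^\top\Phi_{j'})
\]
only paired indices contribute. The terms with $i=j\ne i'=j'$ give at most $Ck(\tr\,\boldsymbol\Omega)^2$. The rest give at most $Ck^2\|\boldsymbol\Omega\|_F^2\le Ck^2\tr\,\boldsymbol\Omega$, because $\boldsymbol\Omega\preceq\mathbf I$. By (\ref{trace}) and (\ref{n12}),
\[
\mathrm{KL}\le C\rho^4\{(\tr\,\boldsymbol\Omega)^2/k+\tr\,\boldsymbol\Omega\}\le Cc_*L .
\]

In both cases, Fano's inequality bounds the conditional probability of finding $J$ by
\[
(Cc_*L+\ln2)/\ln(p'-t+1).
\]
This is at most $0.1$ for small $c_*$. The structure determines $J$, and the prior has mass $o(1)$ outside $\Theta$. Hence $\cR_n\ge0.8-o(1)$.
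\end{proof}

\subsection{Proof of Corollary \ref{cor:fixed}}

Put $y=n_1/s=1+2L/\ln(1+\Lambda)$. For fixed $\rho$ we have $\Lambda\asymp\min\{s,(s/t)^{2d+1}y^{2d}\}$. If $\Lambda$ were bounded along a subsequence, then $y\to\infty$ there, and this would force $\Lambda\to\infty$. So $\Lambda\to\infty$, and eventually $L/\ln\Lambda\le y\le L$. It follows that
\[
c\Lambda_0/(\ln\Lambda)^{2d}\le\Lambda\le C\Lambda_0,
\]
with constants that may depend on $\rho$. Thus $\ln(1+\Lambda)/\ln\Lambda_0\to1$ and $n_1/n^*\to1$.

Next, $n_1/V(n_1)\ge2L$ by (\ref{n1facts}), whereas $n_2/V(n_2)=O(\sqrt L)$. Since $n/V(n)$ grows at most like $n^{2d+1}$, we get $n_1/n_2\to\infty$. Theorem \ref{thm:sharp} now applies. \qed

\subsection{Technical lemmas}\label{app:tech}

\begin{lemma}\label{lem:design}
Assume (A4). Let $h=\sum_jh_j$, where each $h_j$ has mean zero under the uniform law and is bounded by $b_0$. Put $r=\|h\|$. There is a constant $C=C(B,b_0)$ such that, for all $a\in\mathbb R$ and $v\ge1$,
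\begin{enumerate}
\item[\rm(i)] $\E\exp[\,|h(W)-\E h(W)|/\{C(1+r)\}]\le2$;
\item[\rm(ii)] $\Pr(|h(W)-a|\le v)\le Cv/r$;
\item[\rm(iii)] $\E\exp[-\{h(W)-a\}^2/(2v^2)]\le Cv/r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Index the covariates along the chain. The function $\E(h_l\mid W_{l-1})$ is bounded by $B\|h_l\|_2$. Each further backward conditioning multiplies its oscillation by at most $1-1/B$. So $F_j=\sum_{l>j}\E(h_l\mid W_j)$ has oscillation at most
\[
o_j=2B\sum_{l>j}(1-1/B)^{l-j-1}\|h_l\|_2,\qquad\text{where } o_j\le2B^2b_0\ \text{ and }\ \sum_jo_j^2\le4B^4r^2 .
\]
The Doob martingale of $h(W)$ has increments $h_j+F_j-\E(h_j+F_j\mid W_{j-1})$. They are bounded by a constant. Their conditional variances sum to at most $\sum_j(2B\|h_j\|_2^2+2o_j^2)\le Cr^2$. Bernstein's inequality for martingales (Freedman, 1975) gives
\[
\Pr(|h(W)-\E h(W)|\ge x)\le2\exp\{-cx^2/(r^2+x)\},
\]
which implies (i).

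Either the odd or the even sites carry at least half of $r^2$. Condition on the sites of the other parity. The remaining covariates are then independent. By (\ref{condvar}), the sum of their components has standard deviation at least $cr$. The summands are bounded, so the Berry--Esseen theorem puts the distribution function of this sum within $C/r$ of a normal one. This proves (ii). For (iii), cut the line into intervals of length $2v$ and apply (ii) to each.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $\mathbf A$ have i.i.d.\ centered rows, each made of independent blocks of norm at most $b_0$. Suppose that some $r$ coordinates of a row have covariance at least $\tau^2\mathbf I$. Let $D$ be the variance of one coordinate of $N(0,\mathbf I+\mathbf A\mathbf A^\top)$ given $k\le r$ specified other coordinates. Then
\[
\E(1/D)\le C(b_0)/\{1+\tau^2(r-k)\}.
\]
\end{lemma}

\begin{proof}
The quantity $D$ is the squared distance from one row of $(\mathbf I,\mathbf A)$ to the span of $k$ other rows. Let $a$ be the part of that row in the $r$ chosen coordinates. Let $\mathbf P$ project $\mathbb R^r$ on the orthogonal complement of the same parts of the other $k$ rows. Then $D\ge1+a^\top\mathbf Pa$.

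Condition on $\mathbf P$, and write $\boldsymbol\Gamma=\E(aa^\top)$, so that $\boldsymbol\Gamma\preceq b_0^2\mathbf I$. The mean of $a^\top\mathbf Pa$ is $\nu=\tr(\mathbf P\boldsymbol\Gamma)\ge\tau^2(r-k)$. Split this quadratic form into its within-block and between-block terms, which are uncorrelated. The within-block terms are independent, lie in $[0,b_0^2]$ and have means summing to $\nu$. Their total variance is thus at most $b_0^2\nu$. The between-block terms have variance at most $2\|\boldsymbol\Gamma^{1/2}\mathbf P\boldsymbol\Gamma^{1/2}\|_F^2\le2b_0^2\nu$.

By Chebyshev's inequality, $\Pr(a^\top\mathbf Pa\le\nu/2)\le12b_0^2/\nu$. Hence $\E(1/D\mid\mathbf P)\le\min\{1,(2+12b_0^2)/\nu\}$, and the lemma follows.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\hspace*{-1.5em}Achlioptas, D. and Coja-Oghlan, A. (2008). Algorithmic barriers from phase transitions. \textit{Proc. 49th IEEE Symposium on Foundations of Computer Science}.

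Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. \textit{Electron. J. Stat.} 11. arXiv:1508.06660.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \textit{J. R. Stat. Soc. B} 80.

Comminges, L. and Dalalyan, A. S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. \textit{Ann. Statist.} 40.

Freedman, D. A. (1975). On tail probabilities for martingales. \textit{Ann. Probab.} 3.

Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. \textit{Ann. Statist.} 50.

Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. \textit{Ann. Statist.} 49.

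Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. \textit{Ann. Statist.} 38.

Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. \textit{Statist. Sinica} 22.

Ingster, Yu. I. and Stepanova, N. (2014). Adaptive variable selection in nonparametric sparse regression. \textit{J. Math. Sci.} 199.

Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Jirak, M., Meister, A. and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \textit{Ann. Statist.} 1.

Li, X., Wang, L. and Nettleton, D. (2018). Sparse model identification and learning for ultra-high-dimensional additive partially linear models. arXiv:1811.00488.

Lian, H., Liang, H. and Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. \textit{Statist. Sinica} 25.

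Mendelson, S. (2015). Learning without concentration. \textit{J. ACM} 62.

Ndaoud, M. and Tsybakov, A. B. (2020). Optimal variable selection and adaptive noisy compressed sensing. \textit{IEEE Trans. Inform. Theory} 66.

Rahnama Rad, K. (2011). Nearly sharp sufficient conditions on exact sparsity pattern recovery. \textit{IEEE Trans. Inform. Theory} 57.

Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \textit{J. Mach. Learn. Res.} 13.

Ravikumar, P., Lafferty, J., Liu, H. and Wasserman, L. (2009). Sparse additive models. \textit{J. R. Stat. Soc. B} 71.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Tao, T. and Vu, V. (2010). Random matrices: universality of ESDs and the circular law. \textit{Ann. Probab.} 38.

Wahl, M. (2014). Variable selection in high-dimensional additive models based on norms of projections. arXiv preprint.

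Wainwright, M. J. (2009a). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \textit{IEEE Trans. Inform. Theory} 55.

Wainwright, M. J. (2009b). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory} 55.

Wang, L. and Yang, L. (2007). Spline-backfitted kernel smoothing of nonlinear additive autoregression model. \textit{Ann. Statist.} 35.

Wang, W., Wainwright, M. J. and Ramchandran, K. (2010). Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. \textit{IEEE Trans. Inform. Theory} 56.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. \textit{J. Amer. Statist. Assoc.} 106.

}

\end{document}
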